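\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\D{\mathbb D}
\def\cN{\mathcal N}\def\cR{\mathcal R}\def\cS{\mathcal S}\def\cE{\mathcal E}
\def\bZ{\mathbf Z}\def\bz{\mathbf z}\def\bw{\mathbf w}
\def\eps{\epsilon}\def\smin{s_{\min}}

\title{Empirical Risk Minimization on long histories:\\
how many paths prevent overlearning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A feedback action trained on sample paths may overlearn: on these paths it behaves as if it knew the future. We ask whether a few long paths can take the place of many short ones in preventing this. For linear-quadratic problems and linear feedback with memory, the answer is decided by the number $n$ of paths and the dimension $d$ of the noise. If $n\le d$, then however long the paths are, a memory of size $k$ brings the in-sample value within order $1/k$ of the anticipative value, and this order is sharp. If $n>d$, the in-sample advantage on paths of length $T$ is at most of order $k\log T/T$, with no bound on the weights and no stability constraint. With unlimited memory and Gaussian noise, training captures exactly the fraction $\min\{1,d/n\}$ of the value of knowing the future, whatever the dynamics and the costs.
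\end{abstract}

\section{Introduction}

When the randomness in a control problem does not react to the control, any strategy can be replayed on recorded paths, and one may select the strategy with the smallest empirical loss \cite{HE,BGTW}. Reppen and Soner \cite{RS} showed that this procedure can \emph{overlearn}. Although every candidate is a feedback action, the in-sample value of a large hypothesis space falls from the true optimal value $v^*$ to the value $v^*_{nt}$ of a controller who knows the future. They also proved that the effect disappears for a fixed hypothesis space as the number $n$ of paths grows, observed numerically that it increases with the dimension $d$ of the noise, and asked for a theory of this dependence. Generalization bounds for entropy-regularized networks have since been obtained in \cite{BCR}. In both studies the horizon $T$ is fixed and $n$ is large.

Financial records have the opposite shape: there are few histories, and they are long. For a time-invariant strategy each date is a new observation, so one expects length to compensate for number. We ask whether it does. \emph{How many paths are needed to prevent overlearning, if each may be arbitrarily long?}

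We answer this for linear-quadratic problems, with hypothesis spaces consisting of all linear feedback actions with a $k$-dimensional memory, that is, linear recurrent networks. The number is $d+1$. As $T\to\infty$ with $n$ fixed, the optimal in-sample value behaves as follows.
\begin{center}
\begin{tabular}{c|c|c}
 & memory of fixed size $k$ & unlimited memory\\ \hline
$n\le d$ & $v^*_{nt}+{}$a term of exact order $1/k$ & $v^*_{nt}$\\
$n>d$ & $v^*$ & $(1-\frac dn)\,v^*+\frac dn\,v^*_{nt}$
\end{tabular}
\end{center}
The first row is Theorem \ref{t.over}. The lower left entry is Theorem \ref{t.conv}, which is non-asymptotic and allows any $k=o(T/\log T)$. The lower right entry is Theorem \ref{t.fraction}, and it is the only entry for which we assume Gaussian noise. Thus a bounded number of parameters can overlearn an unbounded amount of data almost completely. This remains possible if a long history is cut into $d$ equal pieces and the state is reset on each, and it becomes impossible if the same history is cut into $d+1$ pieces.

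The mechanism is different from the interpolation used in \cite{RS}. Arrange the data as the coefficients of a power series $F(z)$ with values in $d\times n$ matrices. A linear feedback multiplies $F$ by a rational function, and a pole of this function in the unit disc ordinarily makes the actions explode. If $F$ has a left null vector at the pole, the explosion can cancel on every training path. What remains is a moving average of the \emph{future} noise. Such null vectors are plentiful when $n\le d$ and do not exist when $n>d$.

The closest earlier work on long horizons is by Goel and Hassibi \cite{GH}. They compute the anticipative value of the linear-quadratic problem, and their Theorem 4 states that on one long path the cost of the best static gain in hindsight converges to $v^*$. Their proof considers stabilizing gains. Section \ref{ss.pp} shows that the statement fails for the minimum over all gains, already with one parameter. Theorem \ref{t.conv} shows that it becomes true with $d+1$ paths, even for a growing memory. Tu, Frostig and Soltanolkotabi \cite{TFS} found that the worst-case \emph{rate} of linear regression along trajectories changes when their number is comparable to the dimension. Here the limit itself changes, and it does so between two consecutive integers.

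Several of the ideas we use are classical. The forward solution of an explosive recursion is textbook material \cite[Section 3.1]{BD}, and the generic absence of zeros of non-square rational transfer functions is known in systems theory \cite{AD}. For complex Gaussian coefficients, the zeros of $\det F$ are described in \cite{PV,Kr}, although we need only Jensen's formula. We extract zeros with Potapov's factors \cite{Po} and invert $F$ with Carleson's corona theorem \cite{Ca}. The fraction $d/n$ comes from running the generalized Schur algorithm \cite{KS} on Gaussian data, using rotation invariance as in the Bartlett decomposition.

Section \ref{s.problem} defines the problem and Section \ref{s.ref} turns it into one of rational approximation. Examples are given in Section \ref{s.ex}. The three theorems are proved in Sections \ref{s.over}, \ref{s.memory} and \ref{s.conv}. The proofs of two technical lemmas follow the conclusions, in Appendices \ref{a.uniform} and \ref{a.compact}.

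\section{Notation and Conventions}

For a matrix $M$, $|M|$ is the Frobenius norm and $\smin(M)$ is the minimum of $|wM|$ over unit row vectors $w$. For a sequence of matrices $(U_t)$ and a power series $G(z)=\sum_{j\ge0}G_jz^j$, we set
$$
\|U\|_T^2:=\sum_{t=1}^{T-1}|U_t|^2,\qquad \|G\|_T^2:=\sum_{j=0}^{T-2}|G_j|^2,
$$
and $\langle\cdot,\cdot\rangle_T$ is the inner product of the first norm.

The open unit disc is $\D$. For a matrix function $f$, $\|f\|_{(r)}:=\max_{|z|=r}|f(z)|$, and $\|f\|_2$ is the $L^2$ norm on the unit circle with normalized measure. The mean over the circle $|z|=r$ is denoted by $\mathrm{av}_r$. If $f$ is rational with no pole on the unit circle, $[f]_-$ is the sum of its principal parts in $\D$ and $[f]_+:=f-[f]_-$. These two parts are orthogonal in $L^2$.

Unless stated otherwise, the constants $C,c>0$ depend only on the model, the law of the noise and $n$. They may change from line to line.

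\section{Linear Feedback Controls}\label{s.problem}

\subsection{Dynamics and Performance}

The noise $Z_t$, the action $A_t$ and the state $X_t$ take values in $\R^d$, $\R^m$ and $\R^p$, and $Z_t:=0$ for $t\le0$. The dynamics are
$$
X_0=0,\qquad X_{t+1}=\Phi X_t+BA_t+\Sigma Z_{t+1}.
$$
The cost matrices $Q,R$ are symmetric and positive semidefinite. The following two assumptions hold throughout.

\begin{assumption}[Noise]
The coordinates of $Z_1,Z_2,\dots$ are independent copies of a random variable $\xi$ with mean zero, variance one and a bounded density. For some $\tau>0$, $\E e^{\lambda\xi}\le e^{\tau^2\lambda^2/2}$ for all $\lambda\in\R$.
\end{assumption}

\begin{assumption}[Riccati equation]
There is a symmetric $P\ge0$ such that $S:=R+B^\top PB$ is invertible and, with $K:=S^{-1}B^\top P\Phi$,
$$
P=Q+\Phi^\top P\Phi-K^\top SK,
$$
and $\Gamma:=\Phi-BK$ has spectral radius less than one.
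\end{assumption}

The second assumption holds, for instance, if $Q,R>0$ and $(\Phi,B)$ is stabilizable. We fix $\rho_0<1$ larger than the spectral radius of $\Gamma$. The loss per unit time is
$$
\ell_T(A,Z):=\frac1T\Big[\sum_{t=0}^{T-1}\big(X_t^\top QX_t+A_t^\top RA_t\big)+X_T^\top PX_T\Big].
$$
With this terminal cost, the feedback $a^*(x)=-Kx$ is optimal among adapted controls for every $T$, and its value is $v^*:=\mathrm{tr}(\Sigma^\top P\Sigma)$.

\subsection{Hypothesis Spaces}

For $k\ge0$, an element $a$ of $\cN_k$ is a pair of real linear maps $\theta_1,\theta_2$, acting through a memory $M_t\in\R^k$ by
$$
M_0=0,\qquad A_t=\theta_1(X_t,Z_t,M_t),\qquad M_{t+1}=\theta_2(X_t,Z_t,M_t).
$$
These controls are adapted, and $a^*\in\cN_0\subset\cN_1\subset\cdots$. The weights are unrestricted. We write $\ell_T(a,Z)$ for the loss of $a$, and $v_T(a):=\E[\ell_T(a,Z)]$ for its out-of-sample performance.

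\subsection{Problem}

The training set consists of $n$ independent copies $Z^{(1)},\dots,Z^{(n)}$ of the noise, observed up to time $T$. We study the optimal in-sample values
$$
V_{k,T}:=\inf_{a\in\cN_k}L_T(a),\qquad\text{where}\qquad L_T(a):=\frac1n\sum_{i=1}^n\ell_T(a,Z^{(i)}),
$$
and $V_{\infty,T}:=\inf_kV_{k,T}$.

\section{Reformulation}\label{s.ref}

\subsection{Adapted and Anticipative Controls}

For $j\ge1$ set $H_j:=-S^{-1/2}B^\top(\Gamma^\top)^{j-1}P\Sigma$, so that $|H_j|\le C\rho_0^j$. The next identity is a pathwise completion of squares; cf.\ \cite{GH,FS}.

\begin{lemma}\label{l.square}
For any actions, adapted or not, set $U_t:=S^{1/2}(A_t+KX_t)$. Then
$$
T\big[\ell_T(A,Z)-\ell_T(a^*,Z)\big]=\sum_{t=0}^{T-1}\Big(|U_t|^2-2\,U_t\cdot\sum_{j=1}^{T-t}H_jZ_{t+j}\Big).
$$
\end{lemma}
\begin{proof}
Let $\bar X_{t+1}:=\Phi X_t+BA_t$. The Riccati equation gives
$$
X_t^\top QX_t+A_t^\top RA_t+\bar X_{t+1}^\top P\bar X_{t+1}=X_t^\top PX_t+|U_t|^2 .
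$$
Summing over $t$,
$$
T\ell_T(A,Z)=\sum_{t=0}^{T-1}\big(|U_t|^2+2\bar X_{t+1}^\top P\Sigma Z_{t+1}+Z_{t+1}^\top\Sigma^\top P\Sigma Z_{t+1}\big).
$$
The vector $\bar X_{t+1}$ exceeds its value under $a^*$ by $\sum_{s\le t}\Gamma^{t-s}BS^{-1/2}U_s$. We substitute this and interchange the sums.
\end{proof}

An anticipative controller chooses $U_t$ equal to the inner sum. Its optimal expected loss therefore converges, as $T\to\infty$, to
$$
v^*_{nt}:=v^*-\Delta,\qquad \Delta:=\sum_{j\ge1}|H_j|^2 .
$$
Thus $\Delta$ is the value of knowing the future. We also set
$$
H(z):=\sum_{j\ge1}H_jz^{-j}=-S^{-1/2}B^\top(zI-\Gamma^\top)^{-1}P\Sigma,\qquad \chi(z):=\det(zI-\Gamma).
$$

\subsection{Transfer Functions}

Let $\cR_\kappa$ be the set of functions $G=g/q$, where $g$ is a real $m\times d$ matrix polynomial, $q$ is a real polynomial with $q(0)\ne0$, and both have degree at most $\kappa$.

\begin{lemma}\label{l.transfer}
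For every $a\in\cN_k$ there is $G\in\cR_{k+p}$, called its transfer function, such that $U_t=\sum_{j\ge0}G_jZ_{t-j}$. Every $G\in\cR_\kappa$ is the transfer function of an element of $\cN_{d\kappa}$.
\end{lemma}
\begin{proof}
The pair $W_t=(X_t,M_t)\in\R^{p+k}$ satisfies $W_{t+1}=\Psi_0W_t+\Psi_1Z_t+\Psi_2Z_{t+1}$ and $U_t=\Psi_3W_t+\Psi_4Z_t$ for some matrices $\Psi_i$. Hence
$$
G(z)=\Psi_3(I-z\Psi_0)^{-1}(z\Psi_1+\Psi_2)+\Psi_4,
$$
which is in $\cR_{k+p}$ by Cramer's rule. Conversely, let $G=g/q$ with $q(0)=1$. Define $D_t:=Z_t-\sum_{j=1}^\kappa q_jD_{t-j}$, store $M_t=(D_{t-1},\dots,D_{t-\kappa})$, and use $A_t=-KX_t+S^{-1/2}\sum_{j=0}^\kappa g_jD_{t-j}$.
\end{proof}

Taking expectations in Lemma \ref{l.square} gives
\begin{equation}\label{e.out}
T^{-1}\|G\|_T^2\le v_T(a)-v^*\le\|G\|_T^2 .
\end{equation}

\subsection{Empirical Loss}

Let $\bZ_t$ be the $d\times n$ matrix with columns $Z^{(1)}_t,\dots,Z^{(n)}_t$. The series
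$$
F(z):=\sum_{t\ge1}\bZ_tz^{t-1}
$$
is almost surely analytic in $\D$. Set
$$
U^G_t:=\sum_{j\ge0}G_j\bZ_{t-j},\qquad Y_t:=\sum_{j\ge1}H_j\bZ_{t+j},\qquad Y^{(T)}_t:=\sum_{j=1}^{T-t}H_j\bZ_{t+j}.
$$
Then $U_t^G$ is the Taylor coefficient of $z^{t-1}$ in $GF$. If $a$ has transfer function $G$, then
\begin{equation}\label{e.loss}
nT\big[L_T(a)-L_T(a^*)\big]=\|U^G-Y^{(T)}\|_T^2-\|Y^{(T)}\|_T^2 .
\end{equation}

\begin{lemma}\label{l.lln}
Almost surely, for every $\rho<1$, uniformly over sequences of real $m\times d$ matrices with $|D_j|\le\rho^j$,
$$
\lim_{T\to\infty}\frac1{nT}\sum_{t=1}^{T-1}\Big|\sum_{j\ge1}D_j\bZ_{t+j}\Big|^2=\sum_{j\ge1}|D_j|^2 .
$$
\end{lemma}
\begin{proof}
By the ergodic theorem, $(nT)^{-1}\sum_{t=1}^{T-1}\bZ_{t+i}\bZ_{t+j}^\top\to\delta_{ij}I$ for all $i,j\ge1$. Also $T^{-1}\sum_{t=1}^{T-1}|\bZ_{t+j}|^2\le(1+j)\sup_NN^{-1}\sum_{t\le N}|\bZ_t|^2$, and the supremum is finite. So the terms with large $j$ are uniformly negligible.
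\end{proof}

Since $\Gamma$ is stable, the ergodic theorem also gives $L_T(a^*)\to v^*$ almost surely. Moreover,
\begin{equation}\label{e.edge}
\|Y-Y^{(T)}\|_T\le C\sum_{i\ge1}\rho_0^i\,|\bZ_{T+i}|,
\end{equation}
which is almost surely $o(\sqrt T)$. Hence \eqref{e.loss} and Lemma \ref{l.lln} yield
\begin{equation}\label{e.reduce}
L_T(a)=v^*_{nt}+\big(\cE_T(G)^{1/2}+o(1)\big)^2+o(1),\qquad \cE_T(G):=\frac{\|U^G-Y\|_T^2}{nT},
\end{equation}
almost surely, uniformly in $k$ and $a\in\cN_k$. Training thus amounts to approximating a function $Y$ of the future by a function $U^G$ of the past.

The next lemma shows that this is impossible for bounded degree unless the coefficients of $G$ grow exponentially. It is proved in Appendix \ref{a.uniform}.

\begin{lemma}\label{l.uniform}
Let $T\ge2$. With probability at least $1-CT^{-2}$, for all $\kappa,j\ge1$ and $G\in\cR_\kappa$,
$$
\Big|\sum_{t=1}^{T-1}U^G_t\bZ_{t+j}^\top\Big|\le Cj\,\sqrt{\kappa\log(T+\|G\|_T)}\ \big(1+\|U^G\|_T\big).
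$$
\end{lemma}

\section{Examples}\label{s.ex}

\subsection{Mean-Variance Trading}

Let $Z_t$ be the returns of $d$ assets and let $A_t$ be the positions. The reward $2A_t\cdot Z_{t+1}-|A_t|^2$ equals $|Z_{t+1}|^2-|X_{t+1}|^2$, where $X_{t+1}=Z_{t+1}-A_t$. This is our problem with $\Phi=R=0$, $B=-I$ and $\Sigma=Q=P=I$. It is optimal not to trade, $v^*=d$ and $v^*_{nt}=0$. Theorem \ref{t.over} says that on at most $d$ histories of any length, a linear rule with a large but fixed memory reproduces the next return with a small mean square error.

\subsection{Production Planning}\label{ss.pp}

Consider a repeated version of the production example of \cite{RS}, in which $X_{t+1}=X_t-A_t+Z_{t+1}$ is scalar and $Q=R=1$. Then $v^*=(1+\sqrt5)/2$ and $v^*_{nt}=1/\sqrt5$. Take $n=1$ and allow only the actions $A_t=\theta X_t$.

Suppose that $F(\zeta)=0$ for some $\zeta\in(0,2/3]$, and choose $\theta=1-1/\zeta$. On the training path,
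$$
X_t=\sum_{s=1}^t\zeta^{s-t}Z_s=-\sum_{j\ge1}\zeta^jZ_{t+j}.
$$
The inventory is computed from past demand, yet it equals a function of future demand. By Lemma \ref{l.lln}, its average cost converges to
$$
\frac{\zeta^2+(1-\zeta)^2}{1-\zeta^2}\le1<v^* .
$$
Such a zero occurs with positive probability. For Gaussian noise, $F(0)$ and $F(2/3)$ have opposite signs with probability $\pi^{-1}\arcsin(2/3)>0.23$. For uniform noise on $[-\sqrt3,\sqrt3]$, we have $F(0)<0<F(1/4)$ whenever $-0.1<Z_1/\sqrt3<0$ and $Z_2/\sqrt3>0.9$. The uniform case satisfies the hypotheses of \cite[Theorem 4]{GH}, so that theorem requires a restriction on the gains.

\section{Overlearning}\label{s.over}

\begin{theorem}\label{t.over}
Suppose that $n\le d$ and $v^*_{nt}<v^*$. Then, almost surely,
$$
\lim_{k\to\infty}\ \limsup_{T\to\infty}\ |V_{k,T}-v^*_{nt}|=0 .
$$
More precisely, for every $\delta\in(0,1)$ there is $C_\delta$ such that for each $k\ge1$, with probability at least $1-\delta$,
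$$
\frac1{C_\delta k}\le\liminf_{T\to\infty}\,(V_{k,T}-v^*_{nt})\le\limsup_{T\to\infty}\,(V_{k,T}-v^*_{nt})\le\frac{C_\delta}k .
$$
\end{theorem}

The order of the limits is opposite to that in the overlearning theorem of \cite{RS}. Here the amount of data tends to infinity first.

\subsection{Cancelled Poles}

Let $\cS_\kappa$ be the random set of real rational $m\times d$ functions $G=g/q$ such that $q$ is scalar with all its roots in $\D$, $\deg g<\deg q\le\kappa$, and $GF$ is analytic in $\D$. We include $G=0$.

\begin{lemma}\label{l.cancel}
Almost surely, $\cE_T(G)\to\|G-H\|_2^2$ for all $\kappa$ and all $G\in\cS_\kappa\cap\cR_\kappa$.
\end{lemma}
\begin{proof}
For some $\rho<1$ we have $G(z)=\sum_{j\ge1}\check G_jz^{-j}$ on $|z|\ge\rho$. As $GF$ is analytic in $\D$, its Taylor series is also its Laurent series on $\rho<|z|<1$. Therefore $U^G_t=\sum_{j\ge1}\check G_j\bZ_{t+j}$, and Lemma \ref{l.lln} applies to a multiple of the sequence $\check G_j-H_j$.
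\end{proof}

Asymptotically, cancellation is the only way to overlearn. The following converse is proved in Appendix \ref{a.compact}.

\begin{lemma}\label{l.compact}
Almost surely, for every $\kappa\ge1$,
$$
\liminf_{T\to\infty}\ \inf_{G\in\cR_\kappa}\cE_T(G)\ge\inf_{G\in\cS_\kappa}\|G-H\|_2^2 .
$$
\end{lemma}

It remains to estimate the distance from $H$ to $\cS_\kappa$. Set $\sigma_r:=(1-r^2)^{-1/2}$ and
$$
\Lambda^+_r:=\mathrm{av}_r\log^+|F/\sigma_r|,\qquad \Lambda^-_r:=\mathrm{av}_r\log^+|\sigma_rF^{-1}|,
$$
the latter only when $n=d$. In that case, let $N_r$ be the number of zeros of $\det F$ in $|z|\le r$, counted with multiplicity.

\begin{lemma}\label{l.log}
For $0<r<1$, $\E\Lambda^+_r\le C$. If $n=d$, then $\E\Lambda^-_r\le C$ and $\E N_r\le C/(1-r)$.
\end{lemma}
\begin{proof}
Let $|z|=r$. The first bound follows from $\E|F(z)|^2=dn\sigma_r^2$.

For the second, we use \cite[Theorem 1.2]{RV}: if independent variables have densities bounded by $M$, any linear combination of them with a unit coefficient vector has density bounded by $\sqrt2M$. The entries of $F(z)/\sigma_r$ are independent. For each entry, the real or the imaginary part is a combination of noise coordinates whose squared coefficients sum to at least $1/2$. Applying the cited bound to a finite part of this sum, we see that the entry falls in any given disc of radius $\eps$ with probability at most $C\eps$.

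If $\smin(F(z)/\sigma_r)\le\eps$, some row is within $\sqrt d\,\eps$ of the span of the others. Condition on the other rows and choose a unit vector orthogonal to them. One of its coordinates has modulus at least $d^{-1/2}$. Conditioning further on all but the corresponding entry of the row gives $\P(\smin(F(z)/\sigma_r)\le\eps)\le C\eps$. Hence $\E\Lambda_r^-\le C$.

Finally, Jensen's formula and $\sigma_{\sqrt r}\le2\sigma_r$ give
$$
\tfrac12N_r\log\tfrac1r\le\mathrm{av}_{\sqrt r}\log|\det F|-\mathrm{av}_r\log|\det F|\le d\big(\log2+\Lambda^+_{\sqrt r}+\Lambda^-_r\big).\qedhere
$$
\end{proof}

\subsection{Approximating the Future}

For $\zeta\in\D$ let $b_\zeta(z):=(z-\zeta)/(1-\bar\zeta z)$. A \emph{factor at $\zeta$} is a function $I-\Pi+b_\zeta\Pi$, where $\Pi$ is an orthogonal projection of $\mathbb C^d$. Its inverse is $I-\Pi+b_\zeta^{-1}\Pi$. Consequently, if $f$ is analytic in $\D$ and $\Pi f(\zeta)=0$, dividing $f$ on the left by this factor leaves an analytic function.

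A product $\Theta$ of factors at $\zeta_1,\dots,\zeta_N$ is unitary on the unit circle and is a contraction in $\D$. In $\D$, the operator norm of $\Theta^{-1}$ is at most $\prod_i|b_{\zeta_i}|^{-1}$.

Set $r_0:=(1+\rho_0)/2$. If $r\in[r_0,1)$ and $f$ is analytic near $|z|\le r$, then $\log^+|f|$ is subharmonic, and the Poisson formula gives
\begin{equation}\label{e.poisson}
\|f\|_{(\rho_0)}\le\exp\big(C\,\mathrm{av}_r\log^+|f|\big).
\end{equation}

\begin{lemma}\label{l.upper}
Let $n=d$ and $r\in[r_0,1)$. Almost surely there is $G\in\cS_{N_r}\cap\cR_{N_r}$ with
$$
\|G-H\|_2\le C\sigma_r^{-1}\,\|F\|_{(\rho_0)}\,e^{C\Lambda_r^-}.
$$
\end{lemma}
\begin{proof}
Let $q$ be the monic polynomial whose roots are the zeros of $\det F$ in $|z|\le r$. It is real, and $q(0)\ne0$ almost surely. At a root $\zeta$, choose a projection $\Pi$ of rank one with $\Pi F(\zeta)=0$ and divide by the corresponding factor. This divides the determinant by $b_\zeta$. After $N_r$ steps we have $F=\Theta\tilde F$, where $\tilde F$ is analytic in $\D$ and invertible on $|z|\le r$. Define
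$$
G:=[H\Theta]_+\Theta^{-1}=H-[H\Theta]_-\Theta^{-1}.
$$
By the first expression, $qG$ and $GF=[H\Theta]_+\tilde F$ are analytic in $\D$. By the second, $G$ is analytic on $|z|\ge1$ and vanishes at infinity. So $qG$ is a polynomial of degree less than $N_r$.

Cauchy's estimate on $|z|=\rho_0$ for the negative Laurent coefficients of $H\Theta$ gives
$$
\|G-H\|_2=\|[H\Theta]_-\|_2\le C\|\Theta\|_{(\rho_0)}\le C\|F\|_{(\rho_0)}\|\tilde F^{-1}\|_{(\rho_0)}.
$$
On $|z|=r$ we have $|\tilde F^{-1}|=|F^{-1}\Theta|\le|F^{-1}|$. The claimed bound follows from \eqref{e.poisson} applied to $\sigma_r\tilde F^{-1}$.

To make $G$ real, we replace it by the average of $G(z)$ and $\overline{G(\bar z)}$. Since $q$, $F$ and $H$ have real coefficients, all the above properties are preserved.
\end{proof}

\begin{lemma}\label{l.lower}
For any $n$, any $r\in[r_0,1)$ and every $G\in\cS_\kappa$,
$$
|Y_0|\le C\sigma_r\,\|G-H\|_2\,\exp\big(C\Lambda^+_r+C\kappa\log(1/r)\big).
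$$
\end{lemma}
\begin{proof}
Let $\zeta$ be a pole of $G$, with leading Laurent coefficient $G^\circ$. As $GF$ is analytic, $G^\circ F(\zeta)=0$. The projection $\Pi$ onto $(\ker G^\circ)^\perp$ therefore satisfies $\Pi F(\zeta)=0$ and $G^\circ(I-\Pi)=0$. Divide $F$ on the left, and multiply $G$ on the right, by the corresponding factor. The product is unchanged, the new $F$ is analytic, the order of the pole at $\zeta$ decreases, and no other order in $\D$ increases. After at most $\kappa$ steps we obtain $\Theta$ such that $G\Theta$ and $\tilde F:=\Theta^{-1}F$ are both analytic in $\D$.

Now $[H\Theta]_-=[(H-G)\Theta]_-$ has $L^2$ norm at most $\|G-H\|_2$. It lies in the fixed finite-dimensional space of functions $g/\chi$ with $\deg g<p$, on which $\|\cdot\|_2$ and $\|\cdot\|_{(\rho_0)}$ are equivalent. Since
$$
Y_0=\frac1{2\pi i}\oint_{|z|=\rho_0}HF\,dz=\frac1{2\pi i}\oint_{|z|=\rho_0}[H\Theta]_-\tilde F\,dz,
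$$
we get $|Y_0|\le C\|G-H\|_2\|\tilde F\|_{(\rho_0)}$. Finally, $\mathrm{av}_r\log|b_\zeta|=\log\max\{r,|\zeta|\}\ge\log r$. Hence $\mathrm{av}_r\log^+|\tilde F/\sigma_r|\le\Lambda_r^++\kappa\log(1/r)$, and we conclude by \eqref{e.poisson}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.over}]
For the upper bound, append $d-n$ independent paths to the data. A function in $\cS_\kappa$ for the enlarged data is also in $\cS_\kappa$ for the original data. Let $\kappa=\lfloor k/d\rfloor$ and $1-r=C_1/(\delta\kappa)$, with $k$ so large that $r\ge r_0$. For a suitable $C_1$, Lemma \ref{l.log} and Markov's inequality show that, with probability at least $1-\delta/2$, we have $N_r\le\kappa$ while $\Lambda^-_r$ and $\|F\|_{(\rho_0)}$ are at most $C/\delta$. On this event Lemma \ref{l.upper} provides $G\in\cS_\kappa\cap\cR_\kappa$ with $\|G-H\|_2^2\le C_\delta/k$. Lemmas \ref{l.transfer} and \ref{l.cancel} and \eqref{e.reduce} give the upper bound. For the finitely many remaining $k$ we use $V_{k,T}\le L_T(a^*)$.

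For the lower bound, let $\kappa=k+p$ and $1-r=(1-r_0)/\kappa$. By \eqref{e.reduce} and Lemmas \ref{l.transfer}, \ref{l.compact} and \ref{l.lower},
$$
\liminf_{T\to\infty}\,(V_{k,T}-v^*_{nt})\ge c\,|Y_0|^2e^{-C\Lambda^+_r}/k .
$$
Since some $H_j\ne0$ and the noise has a density, $Y_0\neq0$ almost surely. By Lemma \ref{l.log}, the right side is at least $1/(C_\delta k)$ with probability at least $1-\delta/2$.

The almost sure statement follows because $\limsup_TV_{k,T}$ is nonincreasing in $k$ and $\liminf_TV_{k,T}\ge v^*_{nt}$.
\end{proof}

\begin{remark}
By Lemma \ref{l.square}, no control has an asymptotic in-sample loss below $v^*_{nt}$. So the first assertion of the theorem, and the upper bound, hold for any hypothesis spaces containing the $\cN_k$. Recurrent ReLU networks with linear output layers are an example, because $x=x^+-(-x)^+$.
\end{remark}

\section{Unlimited Memory}\label{s.memory}

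\begin{theorem}\label{t.fraction}
Suppose that the noise is Gaussian. Then, for every $n$, almost surely,
$$
\lim_{T\to\infty}V_{\infty,T}=v^*-\min\Big\{1,\frac dn\Big\}\,(v^*-v^*_{nt}).
$$
\end{theorem}

Counting suggests this ratio, since about $dT$ coefficients are fitted to $nT$ observations for each coordinate of the action. However, the targets are shifts of the regressors, and Theorem \ref{t.over} shows how badly counting can fail for that reason. We compute the law of the residuals instead.

For a sequence $W_1,W_2,\dots$ of $d\times n$ matrices, form the block rows
$$
\bw_t:=(W_t,W_{t-1},\dots,W_1,0,0,\dots).
$$
Let $\bz_t$ be the block rows of $(\bZ_t)$. Let $\Pi_s$ be the orthogonal projection of $\ell^2$, acting on the right, onto the span of the rows of $\bz_1,\dots,\bz_s$.

\begin{lemma}\label{l.schur}
Let the noise be Gaussian, $n\ge d$ and $s\ge0$. There are random $d\times n$ matrices $W_1,W_2,\dots$ such that
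\begin{enumerate}
\item[(i)] $\bz_{s+i}(I-\Pi_s)\bz_{s+j}^\top=\bw_i\bw_j^\top$ for all $i,j\ge1$;
\item[(ii)] the entries of $W_2,W_3,\dots$ are independent standard Gaussians, independent of $W_1$;
\item[(iii)] $W_1W_1^\top$ is a standard Wishart matrix with $n+s(n-d)$ degrees of freedom.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s=0$ take $W_t=\bZ_t$. Suppose that $(W_t)$ has been constructed for $s$. Choose an orthogonal matrix $O$, as a measurable function of $W_1$, so that $W_1O=[D_1,0]$ with $D_1$ an invertible $d\times d$ matrix. Write $W_tO=[D_t,E_t]$, where $E_t$ has $n-d$ columns. This rotation changes neither the products $\bw_i\bw_j^\top$ nor property (ii).

After the rotation, the rows of $\bw_1$ span the first $d$ coordinates. Projecting them out of $\bw_{t+1}$ leaves
$$
(0,\ E_{t+1},D_t,\ E_t,D_{t-1},\ \dots,\ E_2,D_1,\ 0,\dots).
$$
Apart from the initial zero, this is the $t$-th block row of the sequence $W'_t:=[E_{t+1},D_t]$. Inner products of residuals are determined by inner products of the original vectors, so $(W'_t)$ satisfies (i) for $s+1$.

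The matrices $W'_t$ with $t\ge2$ consist of distinct Gaussian blocks, independent of $(E_2,D_1)$. This gives (ii). Finally $W_1'W_1'^\top=W_1W_1^\top+E_2E_2^\top$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.fraction}]
By Lemma \ref{l.transfer}, the coefficients $G_0,\dots,G_{T-2}$ are now arbitrary. If $n\le d$, then $\bZ_1$ has a left inverse and we can solve $U^G_t=Y_t$ recursively for $t<T$. The result then follows from \eqref{e.reduce}.

Let $n>d$ and $s=T-1$. We have
\begin{equation}\label{e.rows}
(U^G_{T-1},\dots,U^G_1,0,\dots)=\sum_{j=0}^{T-2}G_j\bz_{T-1-j},
\end{equation}
and $(Y_{T-1},\dots,Y_1,Y_0,Y_{-1},\dots)=\sum_{j\ge1}H_j\bz_{s+j}$. Hence, by Lemma \ref{l.schur}(i),
$$
\min_G\|U^G-Y\|_T^2+\sum_{t\le0}|Y_t|^2=\Big|\sum_{j\ge1}H_j\bw_j\Big|^2 .
$$
The second term on the left is finite and does not depend on $T$. In $\bw_j$, the block $W_1$ occupies position $j$. Separating these blocks from the others,
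$$
\bigg|\,\Big|\sum_jH_j\bw_j\Big|-\Big(\sum_j|H_jW_1|^2\Big)^{1/2}\bigg|\le\sum_{j\ge2}|H_j|\big(|W_2|+\dots+|W_j|\big).
$$
The right side has a finite second moment and a law that does not depend on $T$. By the Borel--Cantelli lemma it is almost surely $o(\sqrt T)$. Likewise, (iii) and Chernoff's bound give $W_1W_1^\top/T\to(n-d)I$ almost surely. Therefore $\min_G\cE_T(G)\to(1-d/n)\Delta$, and we conclude by \eqref{e.reduce}.
\end{proof}

\section{Estimates and Convergence}\label{s.conv}

\begin{theorem}\label{t.conv}
Suppose that $n>d$ and $T\ge2$. With probability at least $1-CT^{-2}$, for all $k\ge0$,
\begin{equation}\label{e.rate}
0\le L_T(a^*)-V_{k,T}\le C\,\frac{(k+1)\log T}{T}.
\end{equation}
In particular, $V_{k(T),T}\to v^*$ almost surely whenever $k(T)=o(T/\log T)$.

If the noise is Gaussian, then with probability at least $1-CT^{-2}$, for all $k$, every $a\in\cN_k$ with $L_T(a)\le L_T(a^*)$ also satisfies
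\begin{equation}\label{e.test}
v_J(a)-v^*\le C\,\frac{(k+1)\log T}{T},\qquad 1\le J\le\frac{cT}{\log T}.
\end{equation}
\end{theorem}

The main step is to show that an exponentially large transfer function cannot look small on more than $d$ paths.

\begin{lemma}\label{l.corona}
Let $n>d$ and $T\ge2$. With probability at least $1-CT^{-2}$, every power series $G$ satisfies $\|G\|_T\le T^C\|U^G\|_T$.
\end{lemma}
\begin{proof}
We may assume that $T$ is large. Let $F_T(z):=\sum_{t=1}^T\bZ_tz^{t-1}$. We claim that for real $x$ and $y\ne0$,
\begin{equation}\label{e.small}
\P\big(\smin(F_T(x))\le\eps\big)\le C\eps^2,\qquad \P\big(\smin(F_T(x+iy))\le\eps\big)\le C\eps^4/y^2 .
\end{equation}
The entries of these matrices are independent. Conditioning on $\bZ_3,\bZ_4,\dots$ shows that they have densities bounded by $C$ on $\R$ in the first case, and by $C/|y|$ on $\mathbb C$ in the second. If $\smin\le\eps$, some row is within $\sqrt d\,\eps$ of the span of the other $d-1$ rows. Condition on those rows. Since $n>d$, there are two orthonormal vectors orthogonal to them. By the Cauchy--Binet formula, the $n\times2$ matrix they form has a minor of order two with modulus at least $1/n$. Conditioning on all but the two corresponding entries of the row, we find that its inner products with the two vectors have a joint density bounded by $C$ on $\R^2$, respectively by $C/y^2$ on $\mathbb C^2$. This proves \eqref{e.small}.

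Outside an event of probability $CT^{-2}$, both $|F_T|$ and $|F_T'|$ are at most $T^3$ on $\overline\D$. Apply the first bound in \eqref{e.small} on a net of $[-1,1]$ with mesh $T^{-8}$. Outside a further event of probability $CT^8T^{-10}$, we get $\smin(F_T)\ge2T^{-5}$ on $[-1,1]$, and hence $\smin(F_T)\ge T^{-5}$ on the part of $\overline\D$ where $|y|\le T^{-8}$. Apply the second bound on a net of the remaining part with mesh $T^{-15}$. Outside a further event of probability $CT^{30}T^{-48}T^{16}$, we obtain
$$
\smin(F_T(z))\ge T^{-12},\qquad z\in\overline\D .
$$

We now use the corona theorem with bounds \cite{Ca}, \cite[Chapter VIII]{Ga}. It states that if $f_1,\dots,f_N$ are analytic and $\delta\le\max_i|f_i|\le1$ on $\D$, then there are analytic $\gamma_i$ with $\sum_if_i\gamma_i=1$ and $|\gamma_i|\le C_N\delta^{-C_N}$.

Let $\iota$ range over the $n\times d$ matrices that select $d$ columns, and set $f_\iota:=\det(F_T\iota)$. Then $|f_\iota|\le T^{3d}$, and $\sum_\iota|f_\iota|^2\ge T^{-24d}$ by the Cauchy--Binet formula. So $\sum_\iota f_\iota\gamma_\iota=1$ with $|\gamma_\iota|\le T^C$. The analytic function $F^\dagger:=\sum_\iota\gamma_\iota\,\iota\,\mathrm{adj}(F_T\iota)$ satisfies $F_TF^\dagger=I$ and $|F^\dagger|\le T^C$ on $\D$. The first $T-1$ Taylor coefficients of $G=GF_TF^\dagger$ are those of $\big(\sum_{t=1}^{T-1}U^G_tz^{t-1}\big)F^\dagger$. Parseval's identity completes the proof.
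\end{proof}

\begin{proof}[Proof of Theorem \ref{t.conv}]
Again let $T$ be large. Outside an event of probability $CT^{-2}$, the conclusion of Lemma \ref{l.uniform} holds, $\|Y^{(T)}\|_T\le T^2$, and the right side of \eqref{e.edge} is at most $C\sqrt{\log T}$. Let $a\in\cN_k$ have transfer function $G$, and write $U=U^G$. Since $\sum_jj|H_j|<\infty$,
$$
|\langle U,Y^{(T)}\rangle_T|\le C\sqrt{(k+1)\log(T+\|G\|_T)}\,\big(1+\|U\|_T\big).
$$
By \eqref{e.loss} and Young's inequality,
\begin{equation}\label{e.gain}
\tfrac12\|U\|_T^2+nT\big[L_T(a^*)-L_T(a)\big]\le C(k+1)\log(T+\|G\|_T).
\end{equation}
It suffices to consider $a$ with $L_T(a)\le L_T(a^*)$. For these, \eqref{e.loss} gives $\|U\|_T\le2T^2$, so $\|G\|_T\le T^C$ on the event of Lemma \ref{l.corona}. Now \eqref{e.gain} yields \eqref{e.rate} and also
\begin{equation}\label{e.U}
\|U\|_T^2\le C(k+1)\log T .
\end{equation}
Almost sure convergence follows from the Borel--Cantelli lemma.

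For \eqref{e.test}, let $J_0=\lfloor cT/\log T\rfloor$ and use Lemma \ref{l.schur} with $s=T-1-J_0$. Applying $I-\Pi_s$ to \eqref{e.rows}, separating the blocks $W_1$, and using Parseval's identity for the others,
$$
\|U\|_T\ge\Big|\sum_{j<J_0}G_j\bw_{J_0-j}\Big|\ge\Big(\smin(W_1)-\Big\|\sum_{t=2}^{J_0}W_tz^t\Big\|_{(1)}\Big)\Big(\sum_{j<J_0}|G_j|^2\Big)^{1/2}.
$$
The Wishart matrix has at least $T/2$ degrees of freedom, so $\smin(W_1)\ge\sqrt T/2$ with probability at least $1-CT^{-2}$. With the same probability, the supremum of the polynomial is at most $C\sqrt{J_0\log T}$, by Bernstein's derivative inequality and a union bound over $CJ_0$ equally spaced points. For small $c$ the first factor on the right is thus at least $\sqrt T/4$. Together with \eqref{e.U} and \eqref{e.out}, this proves \eqref{e.test}.
\end{proof}

\begin{remark}
The proof of \eqref{e.gain} does not use $n>d$. For any $n$, an action in $\cN_k$ that beats $a^*$ in-sample by a fixed amount must therefore have $\log\|G\|_T$ of order at least $T/(k+1)$. In this sense instability is necessary in Theorem \ref{t.over}. The role of the additional path is to make instability visible in the training loss.
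\end{remark}

\section{Conclusions}

For linear feedback, long histories can replace numerous ones precisely when there are more histories than sources of noise. With at most $d$ paths, a fixed number of parameters captures nearly the whole value of knowing the future. With more than $d$ paths, a memory of size $o(T/\log T)$ captures none of it, and for Gaussian noise an unlimited memory captures the share $d/n$. In this class of problems, these statements make exact the dependence on dimension raised in \cite{RS}.

Our results concern global minima of the empirical loss, and we do not claim that gradient descent finds the cancelled poles. Theorems \ref{t.fraction} and \ref{t.conv} use the linearity of the hypothesis spaces, including the absence of intercepts. We have not determined whether the fraction $d/n$ holds for non-Gaussian noise, or whether \eqref{e.test} extends to $J=T$.

\begin{thebibliography}{99}
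\bibitem{AD} B.~D.~O. Anderson and M. Deistler. Properties of zero-free transfer function matrices. \emph{SICE J. Control Meas. Syst. Integr.}, 1:284--292, 2008.
\bibitem{BCR} B. Baros, S.~N. Cohen and C. Reisinger. Mean-field generalisation bounds for learning controls in stochastic environments. arXiv:2508.16001, 2025.
\bibitem{BD} P.~J. Brockwell and R.~A. Davis. \emph{Time Series: Theory and Methods}. Springer, second edition, 1991.
\bibitem{BGTW} H. Buehler, L. Gonon, J. Teichmann and B. Wood. Deep hedging. \emph{Quant. Finance}, 19:1271--1291, 2019.
\bibitem{Ca} L. Carleson. Interpolations by bounded analytic functions and the corona problem. \emph{Ann. of Math.}, 76:547--559, 1962.
\bibitem{PKL} V.~H. de la Pe\~na, M.~J. Klass and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 32:1902--1933, 2004.
\bibitem{FS} D.~J. Foster and M. Simchowitz. Logarithmic regret for adversarial online control. In \emph{Proc. ICML}, 2020.
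\bibitem{Ga} J.~B. Garnett. \emph{Bounded Analytic Functions}. Springer, revised first edition, 2007.
\bibitem{GH} G. Goel and B. Hassibi. The power of linear controllers in LQR control. arXiv:2002.02574, 2020.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18:131--148, 1995.
\bibitem{HE} J. Han and W. E. Deep learning approximation for stochastic control problems. arXiv:1611.07422, 2016.
\bibitem{KS} T. Kailath and A.~H. Sayed. Displacement structure: theory and applications. \emph{SIAM Rev.}, 37:297--386, 1995.
\bibitem{Kr} M. Krishnapur. From random matrices to random analytic functions. \emph{Ann. Probab.}, 37:314--346, 2009.
\bibitem{PV} Y. Peres and B. Vir\'ag. Zeros of the i.i.d.\ Gaussian power series: a conformally invariant determinantal process. \emph{Acta Math.}, 194:1--35, 2005.
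\bibitem{Po} V.~P. Potapov. The multiplicative structure of $J$-contractive matrix functions. \emph{Amer. Math. Soc. Transl. (2)}, 15:131--243, 1960.
\bibitem{RS} A.~M. Reppen and H.~M. Soner. Deep empirical risk minimization in finance: looking into the future. arXiv:2011.09349, 2020.
\bibitem{RV} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015(19):9594--9617, 2015.
\bibitem{TFS} S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.
\bibitem{Wa} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\end{thebibliography}

\appendix

\section{A Uniform Martingale Estimate}\label{a.uniform}

\begin{proof}[Proof of Lemma \ref{l.uniform}]
We may assume that $T$ is large. The event $\Omega_T$ that $|\bZ_t|\le T+t$ for all $t\ge1$ has probability at least $1-CT^{-2}$.

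We use Warren's theorem \cite{Wa,GJ}: $N$ real polynomials of degree at most $T$ in $\nu$ variables have at most $(8eTN)^\nu$ sign patterns in $\{-1,0,1\}^N$. Fix integers $\kappa,l\ge1$. For $G=g/q\in\cR_\kappa$ with $q(0)=1$, the entries of $G_0,\dots,G_{T-2}$ are polynomials of degree at most $T$ in at most $3md\kappa$ coefficients. Apply Warren's theorem to the differences between these entries and the points of $T^{-5}\mathbb Z\cap[-T^l,T^l]$. It follows that $\{G\in\cR_\kappa:\|G\|_T\le T^l\}$ contains a deterministic net of at most $T^{C\kappa l}$ elements that approximates all these entries within $T^{-5}$.

For a fixed $G$ and $j$, write $U=U^G$ and let $M$ be an entry of $\sum_{t=1}^{T-1}U_t\bZ_{t+j}^\top$. Since $U_t$ is known at time $t+j-1$, successive conditioning gives
$$
\E\exp\big(\lambda M/\tau-\lambda^2\|U\|_T^2/2\big)\le1,\qquad\lambda\in\R .
$$
As in \cite{PKL}, we integrate $\lambda$ against the standard Gaussian law and use Markov's inequality. With probability at least $1-e^{-u}$,
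$$
M^2\le\tau^2\big(1+\|U\|_T^2\big)\big(2u+\log(1+\|U\|_T^2)\big).
$$
Take $u=C'\kappa lj\log T$ with $C'$ large. A union bound over the entries, the nets and all $\kappa,l,j\ge1$ costs at most $CT^{-2}$.

On $\Omega_T$, the elements of the net satisfy $\log(1+\|U\|_T^2)\le Cl\log T$. Replacing $G$ by its approximation in the net changes each $U_t$, $t<T$, by at most $CT^{-3}$. It therefore changes $\|U\|_T$ by at most $1$, and $M$ by at most $j$. We conclude by taking the least $l\ge1$ with $\|G\|_T\le T^l$, for which $l\log T\le2\log(T+\|G\|_T)$.
\end{proof}

\section{Limits of Trained Actions}\label{a.compact}

\begin{proof}[Proof of Lemma \ref{l.compact}]
Fix a realization for which Lemma \ref{l.lln} holds and the estimate of Lemma \ref{l.uniform} holds for all large $T$. Suppose that along a sequence $T\to\infty$ we are given $G=g/q\in\cR_\kappa$, depending on $T$, with $\cE_T(G)\to e_*<\infty$. We will find $G_\infty\in\cS_\kappa$ with $\|G_\infty-H\|_2^2\le e_*$. In this proof, constants may depend on the realization, on $\kappa$ and on the sequence. The norm of a polynomial is that of its coefficients.

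\emph{Step 1: the numerator.} Normalize $|q|=1$ and pass to a subsequence along which $q\to q_\infty\ne0$. Choose $\rho\in(\rho_0,1)$ so that $q_\infty$ has no root in $\rho\le|z|<1$. Set
$$
\widehat U(z):=\sum_{t=1}^{T-1}U^G_tz^{t-1},\qquad E:=gF-q\widehat U .
$$
As $\|U^G\|_T\le C\sqrt T$, we have $|\widehat U|\le CT$ on $\D$. The function $E$ is analytic in $\D$ and vanishes to order at least $T-1$ at the origin. By the Schwarz lemma, for each $\rho'\in(\rho,1)$,
$$
\|E\|_{(\rho)}\le C_{\rho'}(\rho/\rho')^T(|g|+T).
$$
Lemma \ref{l.lln}, applied to the coefficients of $z^{-\kappa-1}g$, shows that $gF\equiv0$ only if $g=0$. By equivalence of norms, $c|g|\le\|gF\|_{(\rho)}\le CT+\|E\|_{(\rho)}$. Hence $|g|\le CT$ for large $T$. Since $\rho'$ is arbitrary and $q$ is bounded away from zero on $|z|=\rho$,
\begin{equation}\label{e.close}
\|GF-\widehat U\|_{(\rho)}=\|E/q\|_{(\rho)}\le\rho^Te^{o(T)}.
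\end{equation}

\emph{Step 2: splitting the poles.} Let $G_-=g_-/q_-$ be the sum of the principal parts of $G$ in $|z|<\rho$, where $q_-$ is the monic factor of $q$ with the roots in that disc. Let $G_+:=G-G_-\in\cR_\kappa$. By Hurwitz's theorem, $q_-$ eventually has constant degree and converges to a polynomial with all its roots in $|z|<\rho$.

For each $\rho'\in(\rho,1)$ and large $T$, we have $|G|\le C_{\rho'}T$ on $\rho\le|z|\le\rho'$. The Taylor coefficients of $G_+$ are the Laurent coefficients of $G$ with nonnegative index on this annulus. Cauchy's estimate gives
\begin{equation}\label{e.subexp}
\log(T+\|G_+\|_T)=o(T).
\end{equation}
Write $D:=G_--H=\sum_{j\ge1}D_jz^{-j}$. The numerator of $D$ has bounded degree, and its denominator $q_-\chi$ is bounded above and away from zero on $|z|=\rho$ and on $|z|=1$. Hence
\begin{equation}\label{e.D}
|D_j|\le\rho^j\|D\|_{(\rho)}\le C\rho^j\|D\|_2 .
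\end{equation}

\emph{Step 3: the causal part does not help.} Fix $\eps\in(0,1)$ and let $T'=\lfloor(1-\eps)T\rfloor$. Set $U^+:=U^{G_+}$ and $W_t:=\sum_{j\ge1}D_j\bZ_{t+j}$. The Laurent coefficient of $z^{t-1}$ in $GF$ on $|z|=\rho$ is $U^+_t+W_t+Y_t$. By \eqref{e.close}, it differs from $U_t^G$ by at most $\rho^{T-t}e^{o(T)}$ for $1\le t<T$. Therefore
$$
\|U^G-Y\|_T\ge\|U^++W\|_{T'}-o(1).
$$
By \eqref{e.D} and Lemma \ref{l.lln}, $\|W\|_{T'}^2=(1+o(1))\,nT'\|D\|_2^2$. By \eqref{e.subexp}, \eqref{e.D} and Lemma \ref{l.uniform},
$$
|\langle U^+,W\rangle_{T'}|\le\beta\,(1+\|U^+\|_{T'}),\qquad\text{where }\beta=o(\sqrt T)\,\|D\|_2 .
$$
Consequently,
$$
\|U^++W\|_{T'}^2\ge\|W\|_{T'}^2-2\beta^2-1\ge(1-o(1))\,nT'\|D\|_2^2-1 .
$$
Since $\eps$ is arbitrary, $\limsup_T\|G_--H\|_2^2\le e_*$.

\emph{Step 4: the limit.} The polynomials $g_-$ are now bounded. Along a further subsequence, $G_-$ converges uniformly on $|z|\ge\rho$ to a real rational function $G_\infty$. It vanishes at infinity, has a denominator of degree at most $\kappa$ with all roots in $|z|<\rho$, and satisfies $\|G_\infty-H\|_2^2\le e_*$.

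On $|z|=\rho$, the functions $G_-F$ and $GF-\widehat U$ have the same Laurent coefficients of negative index. These tend to zero by \eqref{e.close}. So the meromorphic function $G_\infty F$ agrees on $\rho<|z|<1$ with a function analytic in $\D$, and is itself analytic in $\D$. Thus $G_\infty\in\cS_\kappa$.
\end{proof}

\end{document}
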